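# Nearest Neighbor Search in Every High Dimensional Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbor rule is the most basic classifier in a metric space, but it scales only when neighbors can be found quickly. We show that they can be in the Hilbert metric of every convex body in $\mathbb R^d$, given only a membership oracle. For any $\varepsilon\in(0,1)$, we preprocess $n$ points in $n^{1+\varepsilon}$ time and space and report an $O(\varepsilon^{-2}\log d)$-approximate nearest neighbor in $n^{\varepsilon}$ time, up to factors polynomial in the dimension, the bit length, and $\log n$. The bounds do not depend on the number of facets, and the body need not be a polytope. We also extend Naor's average John theorem from normed spaces to all Hilbert geometries, with the same optimal bound. Finally, we show that under SETH the Funk distance admits no comparable data structure.

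## 1 Introduction

In *nearest neighbor classification*, a query receives the label of the closest point of a training set $P$. In high dimensions, one usually settles for a *$c$-approximate nearest neighbor*, a point of $P$ whose distance to the query is at most $c$ times the minimum. The aim is nearly linear space, sublinear query time, and polynomial dependence on the dimension.

When the data are confined to a convex body $\Omega$, a natural distance is the Hilbert metric of $\Omega$, defined in Section 2. The ball gives hyperbolic space. The simplex gives a metric on probability distributions that is used for learning embeddings [19], and the body of density matrices gives a metric used in quantum information [20]. Every norm also appears, as the small-scale limit of the Hilbert metric at the center of its unit ball.

Acharya, Gezalyan, and Mount [3] studied classification in this metric with running times polynomial in the dimension. For a polytope with $m$ facets, they gave a maximum-margin linear classifier and a nearest neighbor classifier with one representative per class. The latter relies on an embedding into a normed space of dimension $m-1$. In this paper, we ask whether the full nearest neighbor rule can be approximated efficiently in every Hilbert geometry, however complicated the boundary.

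### 1.1 Related Work

In fixed dimension, proximity in the Hilbert metric has been studied through Voronoi diagrams [8] and coverings by Macbeath ellipsoids [1]. In high dimensions, results are known for three special cases.

*Polytopes with few facets.* The Hilbert metric of a polytope with $m$ facets embeds in $\ell_\infty^m$ with distortion 2. Indyk's structure [12] then gives approximation $O(\log\log m)$ for fixed $\varepsilon$, with query time at least linear in $m$. When $m$ is polynomial in $d$, this approximation is better than ours. However, a polytope with $2d$ vertices can have $2^d$ facets, and the body of density matrices is not a polytope at all.

*The ball.* Deng, Gao, Lu, Luo, and Xin [7] constructed locality-sensitive hash functions for hyperbolic space, which give constant approximation.

*Norms.* Andoni, Naor, Nikolov, Razenshteyn, and Waingarten obtained approximation $O(\varepsilon^{-2}\log d)$ for every norm in the cell-probe model, where computation is free [4]. They also obtained $\exp(\widetilde O(\sqrt{\log d}))$ with efficient queries and exponential preprocessing [5]. Kush, Nikolov, and Tang [14] reduced efficient search to efficient average-distortion embeddings. The geometric fact behind the logarithmic bound is Naor's average John theorem [18], whose proofs use the linear structure of the space.

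For general convex bodies, we know of no earlier data structure with nearly linear space, sublinear query time, and polynomial dependence on $d$.

### 1.2 Our Contributions

We assume that $\Omega$ is given by a membership oracle and lies within distance $2^B$ of the origin. A point of $\Omega$ is *admissible* if it has $B$-bit rational coordinates and its Euclidean distance from $\partial\Omega$ is at least $2^{-B}$. Running times include oracle calls, and $\mathrm{poly}$ denotes a polynomial in $d$, $B$, and $\log n$.

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be a convex body, let $P$ be a set of $n\ge2$ admissible points, and let $0<\varepsilon<1$. There is a randomized data structure, with space and expected preprocessing time $n^{1+\varepsilon}\,\mathrm{poly}$, with the following property. For each admissible query, it runs in time $n^\varepsilon\,\mathrm{poly}$ and, with probability at least $2/3$, returns an $O(\varepsilon^{-2}\log(d+1))$-approximate nearest neighbor in the Hilbert metric of $\Omega$.*

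Thus, the cell-probe guarantee of [4] holds in all Hilbert geometries, with efficient queries and preprocessing. The main difficulty is at large distances, where a Hilbert geometry no longer resembles a normed space. We handle it by attaching to each point a convex function on symmetric matrices that depends on the point in an exactly 1-Lipschitz way (Section 3.4). The same construction proves a structural theorem.

**Theorem 2.** *There is a constant $c_0$ such that the following holds for every convex body $\Omega\subset\mathbb R^d$.*

*(a) Let $(a_{uv})$ be a finite reversible Markov chain with stationary distribution $\pi$ and spectral gap $\lambda>0$. For any points $x_u\in\operatorname{int}\Omega$,*
$$\sum_{u,v}\pi_u\pi_v\, d^H_\Omega(x_u,x_v)\ \le\ \frac{c_0\ln(d+1)}{\lambda}\sum_{u,v}\pi_ua_{uv}\, d^H_\Omega(x_u,x_v).$$

*(b) Every finite $P\subset\operatorname{int}\Omega$ admits a map $\psi:P\to\ell_2$ such that $|\psi(p)-\psi(q)|^2\le c_0\ln(d+1)\,d^H_\Omega(p,q)$ for all $p,q\in P$, and $\sum_{p,q}|\psi(p)-\psi(q)|^2\ge\sum_{p,q}d^H_\Omega(p,q)$.*

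*In both parts, the order $\ln(d+1)$ is optimal.*

Section 4 proves Theorem 2, applies Theorem 1 to classification, and rules out an analogue for the Funk distance. We make no attempt to optimize constants.

## 2 Mathematical Preliminaries

Throughout, $k:=d+1$ and $\ell:=\ln k$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. The Euclidean unit ball is $\mathbb B$, and the polar of a body $K$ is $K^\circ$.

### 2.1 Hilbert Geometry

For distinct $p,q\in\operatorname{int}\Omega$, let $q'$ be the point where the ray from $p$ through $q$ meets $\partial\Omega$. The Funk and Hilbert distances are
$$d^F_\Omega(p,q):=\ln\frac{|p-q'|}{|q-q'|},\qquad d^H_\Omega(p,q):=\frac{d^F_\Omega(p,q)+d^F_\Omega(q,p)}2 .$$
Distances between distinct admissible points lie between $2^{-O(B)}$ and $O(B)$.

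### 2.2 The Cone Formulation and Order Intervals

Identify $p\in\Omega$ with $(p,1)\in\mathbb R^k$. Let $C$ be the cone generated by these vectors, let $X:=\operatorname{int}C$, and write $x\le x'$ if $x'-x\in C$. The *Thompson metric* [21] on $X$ is
$$\tau(x,x'):=\min\{t\ge0: e^{-t}x\le x'\le e^tx\}.$$
It is invariant under linear changes of coordinates. Its closed balls are denoted $\mathrm{ball}(o,R)$.

For $p,q\in\operatorname{int}\Omega$ and $\lambda>1$, we have $p\le\lambda q$ exactly when $(\lambda q-p)/(\lambda-1)\in\Omega$, that is, when $\ln\lambda\ge d^F_\Omega(p,q)$. So $\tau(p,q)$ is the larger of the two Funk distances, and $d_\Omega^H\le\tau\le2d_\Omega^H$. It therefore suffices to prove our upper bounds for $\tau$.

The *order interval* of $x\in X$ is the symmetric convex body $K(x):=\{v:-x\le v\le x\}$. If $x\le\lambda x'$, then $K(x)\subseteq\lambda K(x')$. The converse holds because $x\in K(x)$. This gives:

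**Lemma 3 (Order Intervals).** *We have $\tau(x,x')\le t$ if and only if $e^{-t}K(x)\subseteq K(x')\subseteq e^tK(x)$.*

In other words, $X$ embeds in the Goldman–Iwahori space of norms [9]. The coarse comparison of that space with positive definite matrices, through John ellipsoids, appears in work of Haettel [11].

### 2.3 Standard Tools

**Fact A** [6]. The matrix logarithm is operator monotone and operator concave. In particular, if $A,A'\succ0$ and $A\mathbb B\subseteq\lambda A'\mathbb B$, then $A^2\preceq\lambda^2A'^2$, and so $\ln A\preceq\ln A'+(\ln\lambda)I$.

**Fact B.** For symmetric matrices $M$ and $G$,
$$\big|\ln(e^{-G/2}e^Me^{-G/2})\big|^2\le|M|^2-2\langle M,G\rangle+(1+|M|)\,|G|^2 .$$
This is the triangle comparison $a^2\le(c\coth c)\,b^2+c^2-2bc\cos\theta$ of Zhang and Sra [23, Lemma 6], which holds in curvature at least $-1$. We apply it to the triangle $I,e^G,e^M$ in the manifold of positive definite matrices and use $c\coth c\le1+c$.

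**Fact C** [10, Chapter 4]. Suppose that a convex body is given by a weak membership oracle, an inscribed ball, and an enclosing ball. A convex function can be minimized over it to additive error $2^{-b}$ in time polynomial in $b$ and the input size. If the body $K\subset\mathbb R^k$ is symmetric, one can also compute in polynomial time a centered ellipsoid $E$ with $E\subseteq K\subseteq k^3E$.

By Fact C, in any coordinates, each $x\in X$ has a positive definite matrix $A_x$ such that
$$A_x\mathbb B\subseteq K(x)\subseteq k^3A_x\mathbb B. \tag{1}$$

## 3 Hilbert Nearest Neighbors

Let $\mu$ be a finitely supported probability measure on $X$. A *scale* of $\mu$ is a pair $(o,R)$, with $o$ in the support and $R>0$, such that $\mu(\mathrm{ball}(o,R))\ge1/4$. The scale is *tight* if every set of mass at least $1/4$ has diameter greater than $0.9R$. Given a scale, define
$$\beta:=\frac{30000\,\ell}{R},\quad T:=\frac R{20},\quad\Lambda:=k^{710},\quad J:=\lceil\log_2(200\Lambda^2)\rceil,\quad H:=800J,\quad\alpha:=\frac1{8k^2H}.$$
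Note that $J$ and $H$ are $O(\ell)$ and that $\alpha$ depends only on $k$. The data structure rests on the following proposition, proved in Sections 3.2–3.4.

**Proposition 4 (Sparse Cuts).** *Let $(o,R)$ be a tight scale, and let $r>0$ satisfy $\delta:=\sqrt{7\beta r}\le1/2$. There is a random set $S\subseteq X$ such that:*

- **(C1)** *$\mu(S)\le3/4$ always.*
- **(C2)** *$\mathbb E\,\mu(S)\ge\alpha/2$.*
- **(C3)** *If $\tau(x,x')\le r$, then $\Pr[S\text{ separates }x,x']\le768\,\delta\,(\Pr[x\in S]+\alpha)$.*

*On a scale that is not tight, the construction either produces such a set or reports failure.*

### 3.1 Overall Algorithm

We follow the recursion on dense balls and sparse cuts used in [12, 4]. Fix $r>0$. Let $R_0=O(r\ell/\varepsilon^2)$ be the value of $R$ at which $\delta=\varepsilon/22000$. We build a random tree that looks for a point within distance $R_0+r$ of the query, assuming that some point lies within distance $r$.

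Each node holds a subset of $P$, and the root holds all of $P$. Empty nodes and nodes at depth $h:=\lceil14\ln(2n^2)/\alpha\rceil$ are leaves, where the search ends without an answer. At any other node, let $\mu$ be uniform on its points. Draw $o$ from $\mu$, and let $R$ be the least radius with $\mu(\mathrm{ball}(o,R))\ge1/4$.

- If $R\le R_0$, create a *ball node*. Its only child holds the points outside $\mathrm{ball}(o,R)$. A query $q$ returns $o$ if $\tau(q,o)\le R_0+r$, and otherwise moves to the child.
- If $R>R_0$, apply Proposition 4, drawing a new $o$ on failure. Sample $S$ and create a *cut node*, whose children hold the points inside and outside $S$. A query moves to the side that contains it.

Among the sets of mass at least $1/4$, consider one of least diameter. If $o$ lies in this set, then $R$ is at most its diameter, so either $R\le R_0$ or the scale is tight. Hence, a node needs at most four attempts in expectation.

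Now fix $p\in P$ and $q$ with $\tau(p,q)\le r$. Let $m_t$ be the size of the depth-$t$ node holding $p$, or $0$ if there is none. At a cut node, condition on all choices made before $S$ is sampled, and set $\Delta:=1-m_{t+1}/m_t$. Then $\Delta=1-\mu(S)$ if $p\in S$, and $\Delta=\mu(S)$ otherwise. By (C1), in both cases $\Delta\ge(\mathbf 1[p\in S]+\mu(S))/7$. By (C2),
$$\mathbb E\Delta\ge(\Pr[p\in S]+\alpha)/14. \tag{2}$$
Let $\mathcal T$ be the event that $p$ and $q$ stay together. Since $(1-\Delta)^{-\varepsilon}\ge1+\varepsilon\Delta$, Eq. (2) and (C3) give
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,(m_t/m_{t+1})^\varepsilon\big]\ \ge\ 1+\varepsilon\,\mathbb E\Delta-2\Pr[\neg\mathcal T]\ \ge\ 1+\Big(\frac\varepsilon{14}-1536\,\delta\Big)(\Pr[p\in S]+\alpha)\ \ge\ 1. \tag{3}$$

Define $M_t:=1$ if the search has returned a point before reaching depth $t$, and $M_t:=0$ if it has first been separated from $p$. Otherwise, let $M_t:=m_t^{-\varepsilon}$. At a ball node, either the search returns or $\tau(p,o)>R_0$, in which case $p$ passes to the child. Together with Eq. (3), this shows that $M_t$ is a submartingale. Therefore,
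$$n^{-\varepsilon}\le\mathbb EM_h\le\Pr[\text{a point is returned}]+\Pr[m_h\ge1].$$
Ball nodes remove at least a quarter of their points, so Eq. (2) gives $\mathbb Em_h\le n(1-\alpha/14)^h\le1/(2n)$. We have shown:

**Lemma 5 (One Tree).** *If some point of $P$ is within distance $r$ of $q$, then with probability at least $n^{-\varepsilon}/2$ the tree returns a point within distance $O(r\ell/\varepsilon^2)$ of $q$.*

### 3.2 From Stable Maps to Cuts

A map $f:X\to\mathbb R^{k^2}$ is *stable* for a given scale if it has the following properties. Maps into smaller dimensions are padded with zeros.

- **(S1)** If $\beta\tau(x,x')\le1$, then $|f(x)-f(x')|^2\le7\beta\,\tau(x,x')\,|f(x)|^2$.
- **(S2)** There is a set $P''$ with $\mu(P'')\ge1/2$ such that, under $\mu$ conditioned on $P''$, the variance $\sigma^2:=\mathbb E|f-\mathbb Ef|^2$ is positive, $\mathbb E|f|^2\le32\sigma^2$, and $\max_{P''}|f|^2\le H\sigma^2$.
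- **(S3)** $\langle f(x),f(x')\rangle\ge0$ for all $x,x'$.

Property (S3) is needed only in Section 4.1. We turn a stable map into a cut by thresholding, as in the proof of Cheeger's inequality.

Scale $f$ so that $\sigma=1$. Let $\Pi$ be the nearest-point projection onto $\sqrt H\,\mathbb B$, and let $g:=\Pi\circ f$. Then $g=f$ on $P''$. We claim that
$$|g(x)-g(x')|\le2\delta\,|g(x)|\qquad\text{whenever }\tau(x,x')\le r. \tag{4}$$
If $|f(x)|\le\sqrt H$, this follows from (S1), because $\Pi$ is 1-Lipschitz. Otherwise, put $\lambda:=\max\{1,(1-\delta)|f(x)|/\sqrt H\}$. Since $|f(x')|\ge(1-\delta)|f(x)|$, dividing $f(x)$ and $f(x')$ by $\lambda$ changes neither projection. So the left side of Eq. (4) is at most $\delta|f(x)|/\lambda\le2\delta\sqrt H$, as claimed.

Let $c$ be a coordinatewise median of $g$ on $P''$. Then $|c_i|\le\sqrt H$ and $c_i^2\le2\,\mathbb E[g_i^2\mid P'']$, so $|c|\le8$. Set $u:=g-c$, and note that $u_i^2\le4H$ everywhere. Choose a coordinate $i$, a sign $\omega$, and a number $\xi\in[0,4H]$ independently and uniformly, and define
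$$S:=\{x\in X:\omega\,u_i(x)>\sqrt\xi\}.$$
By the choice of $c$, the set $S$ misses at least half the mass of $P''$, which proves (C1). Also, $\Pr[x\in S]=\alpha|u(x)|^2$. The mean of $|u|^2$ on $P''$ is at least $\sigma^2=1$, which proves (C2).

For (C3), write $u=u(x)$ and $u'=u(x')$. Coordinate $i$ contributes $\alpha|u_i^2-u_i'^2|$ to the separation probability if $u_i$ and $u_i'$ have the same sign, and $\alpha(u_i^2+u_i'^2)$ otherwise. Both are at most $\alpha|u_i-u_i'|(|u_i|+|u_i'|)$. By Eq. (4), $|u-u'|\le2\delta(|u|+8)$. By Cauchy–Schwarz, the separation probability is at most
$$\alpha\,|u-u'|\,(|u|+|u'|)\le6\delta\alpha(|u|+8)^2\le12\delta\alpha(|u|^2+64).$$
This proves (C3), and hence:

**Lemma 6 (Rounding).** *A stable map yields a random set satisfying (C1)–(C3).*

### 3.3 From Convex Profiles to Stable Maps

Let $P'$ be the part of the support in $\mathrm{ball}(o,2R)$. Suppose first that $\mu(P')<3/4$. Let $f(x)$ be the number $\tau(x,o)$ clipped to $[R,2R]$. Each endpoint is attained with mass at least $1/4$, so the variance is at least $R^2/8$. Thus, (S2) holds with $P''$ equal to the whole support. Properties (S1) and (S3) hold because $f$ is 1-Lipschitz and $f\ge R\ge1/\beta$.

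From now on, assume that $\mu(P')\ge3/4$, and let $\mu'$ be $\mu$ conditioned on $P'$. A *profile* is a family of functions $D_x:\mathbb R^N\to[0,\infty]$, indexed by $x\in X$, with $N<k^2$, such that:

- **(P1)** The function $e^{\beta D_x}$ is closed and convex, and $D_x(a_x)=0$ for some point $a_x$.
- **(P2)** $D_x\le D_{x'}+\tau(x,x')$ for all $x,x'$.
- **(P3)** $|a_p|\le\Lambda$ for all $p\in P'$.

For $z\in\mathbb R^N$, let $U(z)$ be the set of $p\in P'$ for which some $y$ satisfies $|y-z|\le1$ and $D_p(y)\le T$. The profile is *separating* if $\mu'(U(z))<0.98$ for every $z$.

**Proximal maps.** Given $s>0$ and $z\in\mathbb R^N$, consider Moreau's proximal problem [16]
$$W(x):=\min_y\,G_x(y),\qquad G_x(y):=e^{\beta D_x(y)}+s|y-z|^2. \tag{5}$$
Let $y(x)$ be its unique minimizer, and define
$$f(x):=\big(\sqrt s\,(y(x)-z),\ \sqrt{W(x)}\big). \tag{6}$$
The first component has length at most $\sqrt{W(x)}$. This gives (S3), as well as $W\le|f|^2\le2W$.

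To verify (S1), let $\theta:=\beta\tau(x,x')\le1$. By (P2), the functions $G_x$ and $G_{x'}$ agree within a factor of $e^\theta$, and so do their minima. Strong convexity gives
$$s|y(x')-y(x)|^2\le G_x(y(x'))-W(x)\le(e^{2\theta}-1)W(x).$$
Consequently,
$$|f(x)-f(x')|^2\le\big(e^{2\theta}-1+(e^{\theta/2}-1)^2\big)W(x)\le7\theta\,|f(x)|^2.$$

**Choosing the parameters.** It remains to find $s$ and $z$ for which (S2) holds. We proceed in rounds $j=0,\dots,J-1$. Round $j$ uses the weight $s_j:=4^j/\Lambda^2$, a center $z_j$, and a set $P_j\subseteq P'$. Let $W_j$ and $y_j$ be the corresponding solutions of Eq. (5). We maintain the invariant
$$\int_{P_j}W_j\,d\mu'\le b_j:=2^{j+1}. \tag{7}$$
By (P1) and (P3), it holds initially with $z_0=0$ and $P_0=P'$. Round $j$ has three steps.

1. Obtain $P_{j+1}$ by discarding the points of $P_j$ with $W_j>100Jb_j$. By Eq. (7), their $\mu'$-mass is at most $1/(100J)$.
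2. Let $z_{j+1}$ be the mean of $y_j$ on $P_{j+1}$, and let $v_j:=s_j\int_{P_{j+1}}|y_j-z_{j+1}|^2\,d\mu'$.
3. If $v_j\ge b_j/4$, stop and output the map (6) with parameters $(s_j,z_j)$.

If the procedure stops, take $P'':=P_{j+1}$. Then $\mu(P'')\ge0.99\cdot\frac34$ and $\sigma^2\ge b_j/(4\mu'(P''))$. The mean of $|f|^2$ on $P''$ is at most $2b_j/\mu'(P'')\le8\sigma^2$, and its maximum is at most $200Jb_j\le H\sigma^2$. So (S2) holds.

If it does not stop, use $y_j(p)$ as a candidate in the next round's minimization. The mean minimizes squared deviation, so $v_j\le s_j\int_{P_{j+1}}|y_j-z_j|^2d\mu'$. Hence,
$$\int_{P_{j+1}}W_{j+1}\,d\mu'\le\int_{P_{j+1}}e^{\beta D_p(y_j(p))}\,d\mu'(p)+4v_j\le b_j+3v_j\le\tfrac74b_j, \tag{8}$$
and the invariant is restored.

If no round stops, we report failure. In that case $\mu'(P_J)\ge0.99$, and Eq. (7) shows that $W_J\le100b_J$ on a set of $\mu'$-mass at least $0.98$. Each $p$ in this set satisfies
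$$|y_J(p)-z_J|^2\le\frac{100b_J}{s_J}=\frac{200\Lambda^2}{2^J}\le1,\qquad e^{\beta D_p(y_J(p))}\le100b_J\le80000\Lambda^2\le k^{1500}=e^{\beta T}.$$
Thus, $\mu'(U(z_J))\ge0.98$, and the profile is not separating. We conclude:

**Lemma 7 (Stable Maps).** *Given a profile, the procedure outputs a stable map or reports failure. It does not fail on a separating profile.*

### 3.4 Constructing Profiles

A set of $\mu'$-mass at least $0.98$ has $\mu$-mass greater than $1/4$. To show that a profile is separating at a tight scale, it therefore suffices to prove that
$$\mu'(U(z))\ge0.98\quad\Longrightarrow\quad\operatorname{diam}U(z)\le0.9R. \tag{9}$$

#### Small radius: $R<140\ell$

Choose coordinates in which $\mathbb B\subseteq K(o)\subseteq k^3\mathbb B$. Let $\eta:=Te^{-3R}$. For $y\in\mathbb R^k$, define
$$D_x(y):=\tau(x,\,o+\eta y),$$
with value $\infty$ if $o+\eta y\notin X$. Property (P2) is the triangle inequality.

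The epigraph of $v\mapsto e^{\tau(x,v)}$ is $\{(v,\lambda):\lambda\ge1,\ \lambda^{-1}x\le v\le\lambda x\}$. It is closed, and it is convex because $1/\lambda$ is convex. Since $\beta\ge1$ in this range, (P1) follows with $a_x=(x-o)/\eta$.

For $p\in P'$, we have $p-o\in(e^{2R}-1)K(o)$. Therefore,
$$|a_p|\le k^3\cdot2Re^{2R}/\eta=40k^3e^{5R}\le40k^{703}\le\Lambda,$$
which is (P3).

Finally, let $p,p'\in U(z)$. There are $v,v'\in X$ with $\tau(p,v)\le T$, $\tau(p',v')\le T$, and $|v-v'|\le2\eta$. Since $\mathbb B\subseteq K(o)$ and $\tau(o,v')\le3R$,
$$v-v'\le2\eta\,o\le2\eta e^{3R}v'=2Tv'.$$
By symmetry, $\tau(v,v')\le\ln(1+2T)\le2T$. So $\tau(p,p')\le4T=0.2R$, which proves Eq. (9).

#### Large radius: $R\ge140\ell$

The factor $e^{5R}$ is now too large, so we pass to matrix logarithms. Let $Y_x:=\ln A_x$. In any coordinates, Lemma 3, Eq. (1), and Fact A give
$$\|Y_x-Y_{x'}\|\le\tau(x,x')+3\ell. \tag{10}$$
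Also, $K(x)\subseteq k^3e^{\|Y_x\|}\mathbb B\subseteq k^3e^{\|Y_x\|+\|Y_{x'}\|}K(x')$, and symmetrically. Hence,
$$\tau(x,x')\le\|Y_x\|+\|Y_{x'}\|+3\ell. \tag{11}$$

**Centering.** We first find coordinates in which $\bar Y:=\int Y_p\,d\mu'$ satisfies $\|\bar Y\|\le1$. This amounts to approximating the Karcher mean [13] of the ellipsoids $A_p\mathbb B$. These ellipsoids are computed once and carried along under each change of coordinates.

Start with $A_o=I$. Write $M_p:=2Y_p$, $\bar M:=2\bar Y$, and $\Psi:=\int|M_p|^2d\mu'$. By Eq. (10), $\Psi\le25kR^2$ initially. Let $\gamma:=1/(1+5R\sqrt k)$. While $|\bar M|>1$, apply the linear map $e^{-\gamma\bar M/2}$. This replaces each $e^{M_p}$ by $e^{-\gamma\bar M/2}e^{M_p}e^{-\gamma\bar M/2}$. By Fact B, the new value of $\Psi$ is at most
$$\Psi-2\gamma|\bar M|^2+(1+\sqrt\Psi)\,\gamma^2|\bar M|^2\le\Psi-\gamma.$$
The process therefore ends within $25kR^2/\gamma$ steps. Fix the resulting coordinates. By Eq. (10), for all $p,p'\in P'$,
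$$\|Y_p-Y_{p'}\|\le4R+3\ell\le5R,\qquad\|Y_p\|\le4R+3\ell+1\le5R. \tag{12}$$

**The profile.** For a symmetric convex body $K\subset\mathbb R^k$, let $\mathcal V(K)$ be the set of symmetric positive definite matrices all of whose columns lie in $K$. This set is convex. Identify $\mathbb R^N$, for $N=k(k+1)/2$, with the symmetric matrices under the Frobenius norm. Define $D_x(y)$ to be the infimum of all $t\ge0$ for which there exist $V\in\mathcal V(K(x))$ and $V'\in\mathcal V(K(x)^\circ)$ with
$$Ty\preceq\ln V+(t+3\ell)I,\qquad-Ty\preceq\ln V'+(t+3\ell)I. \tag{13}$$

By operator concavity, these constraints are jointly convex in $(y,t,V,V')$. So $D_x$ is finite and convex, hence continuous, and the same is true of $e^{\beta D_x}$. Taking $V=A_x$ and $V'=k^{-3}A_x^{-1}$ shows that $D_x$ vanishes at $a_x:=Y_x/T$. This proves (P1). By Eq. (12), $|a_p|\le100\sqrt k\le\Lambda$, which proves (P3).

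For (P2), let $\rho:=\tau(x,x')$. By Lemma 3, $e^{-\rho}K(x')\subseteq K(x)$ and $e^{-\rho}K(x')^\circ\subseteq K(x)^\circ$. So if $(t,V,V')$ is feasible for $x'$, then $(t+\rho,e^{-\rho}V,e^{-\rho}V')$ is feasible for $x$.

**Separation.** If $V\in\mathcal V(K)$, then $V\mathbb B\subseteq\sqrt k\,K$, because a unit vector has $\ell_1$-norm at most $\sqrt k$. By Eq. (1), the matrices in Eq. (13) therefore satisfy $V\mathbb B\subseteq k^{3.5}A_x\mathbb B$ and $V'\mathbb B\subseteq k^{0.5}A_x^{-1}\mathbb B$. Fact A gives $\ln V\preceq Y_x+3.5\ell I$ and $\ln V'\preceq-Y_x+0.5\ell I$. Substituting into Eq. (13), we obtain
$$\|Ty-Y_x\|\le D_x(y)+7\ell. \tag{14}$$

Suppose that $\mu'(U(z))\ge0.98$. Since $7\ell\le T$, Eq. (14) gives $\|Y_p-Tz\|\le3T$ for each $p\in U(z)$. For such $p$, average $\|Y_p-Y_{p'}\|$ over $p'$, using Eq. (12) when $p'\notin U(z)$. This yields
$$\|Y_p\|\le\|Y_p-\bar Y\|+1\le6T+0.02\cdot5R+1=0.4R+1.$$
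By Eq. (11), the diameter of $U(z)$ is at most $0.8R+2+3\ell\le0.85R$. This proves Eq. (9). Combining the two ranges of $R$, we have:

**Lemma 8 (Profiles).** *Every scale with $\mu(P')\ge3/4$ has a profile, which is separating if the scale is tight. Consequently, every tight scale has a stable map.*

Lemmas 6–8 prove Proposition 4.

**Remark 9 (Role of the Ellipsoids).** Working with $Y_x$ directly would add $3\ell$ to the distance between near points, by Eq. (10). This error can be much larger than $r$. The function $D_x$ avoids it because it is defined from $K(x)$ itself. The error of the ellipsoids is only ever compared with the large radius $R$.

### 3.5 Complexity Analysis

We may assume that $\varepsilon\ge1/(2\log_2n)$, since smaller values change $n^\varepsilon$ by only a constant factor. At a cut node, $2^{-O(B)}\le R\le O(B)$. So centering takes $\mathrm{poly}$ steps, and all parameters, coordinate changes, and their inverses have magnitude at most $2^{\mathrm{poly}}$. Distances are computed by bisection with the oracle.

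We next solve Eq. (5) for an admissible $x$. Its value is less than $w_0:=3+s|a_x-z|^2\le2^{\mathrm{poly}}$.

- For small radius, minimize $w+s|y-z|^2$ subject to $1\le w\le w_0$ and $w^{-1/\beta}x\le o+\eta y\le w^{1/\beta}x$. The feasible region contains a ball of radius $2^{-\mathrm{poly}}$ about $(y,w)=(a_x,2)$.
- For large radius, minimize $e^{\beta t}+s|y-z|^2$ over the tuples $(y,t,V,V')$ allowed in Eq. (13) with $t\le3+\beta^{-1}\ln w_0$. This bound on $t$ is $\mathrm{poly}$. Adding the two inequalities in Eq. (13), and using the upper bounds on $\ln V$ and $\ln V'$, gives $V,V'\succeq2^{-\mathrm{poly}}I$. The region contains a ball of radius $2^{-\mathrm{poly}}$ about $(a_x,\,2,\,A_x/2,\,k^{-3}A_x^{-1}/2)$. Weak membership in $K(x)^\circ$ is tested by linear optimization over $K(x)$.

Both regions are convex and have diameter at most $2^{\mathrm{poly}}$. By Fact C, we can compute $W(x)$ to error $2^{-\mathrm{poly}}$ in $\mathrm{poly}$ time. By strong convexity, the same is true of $y(x)$.

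We perform all numerical steps deterministically at this precision and resolve comparisons conservatively. That is, $R$ is rounded up, a point enters $P'$ only if it is certainly within $2R$ of $o$, and a point is discarded only if it is certainly above the threshold. The errors are absorbed as follows.

- Rounding $R$ is covered by the factor $0.9$ in the definition of tightness.
- Each centering step still decreases $\Psi$ by at least $\gamma/2$.
- The invariant (7) survives because Eq. (8) gives $\frac74b_j$ where $2b_j$ suffices. The constants in (S2) grow by at most a factor of 2.
- Before normalization, $|f|\ge\min\{1,R\}$. So $g$ can be evaluated with relative error $\delta/10$, and the computed map satisfies Eq. (4) with $4\delta$ in place of $2\delta$.
- Drawing $\xi$ with $\mathrm{poly}$ bits changes each probability by much less than $\delta\alpha$.

These changes affect only the constants in $\alpha$, $h$, and $R_0$.

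A node with $m$ points is thus built in expected time $m\cdot\mathrm{poly}$. It stores $\mathrm{poly}$ bits and processes a query in $\mathrm{poly}$ time. The nodes at each depth hold disjoint sets, and the depth is $O(k^2\ell\log n)$. So one tree takes $n\cdot\mathrm{poly}$ space and expected construction time, and is searched in $\mathrm{poly}$ time.

For each of the $O(B)$ powers of two $r$ covering the range of possible distances, build $\lceil4n^\varepsilon\rceil$ independent trees. A query first checks a dictionary for an exact match. It then searches all the trees and reports the closest point found. One value of $r$ lies between the nearest neighbor distance and twice that distance. By Lemma 5, all trees for this value fail with probability at most $e^{-2}<1/3$. This completes the proof of Theorem 1. ∎

## 4 Extensions

We now prove Theorem 2, and then discuss classification and the Funk distance.

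### 4.1 An Average John Theorem

Part (a) controls only the average length of a step, and the long steps may lie exactly where a stable map is large. We avoid this by first reweighting the states by a Perron eigenvector, as in the classical ground-state transform.

Let $(u,v)$ be one step of the stationary chain. Write $\tau_{uv}:=\tau(x_u,x_v)$ and $\bar r:=\mathbb E\tau_{uv}$. If $\bar r=0$, all the points coincide, so assume $\bar r>0$. For a vector-valued function $F$ on the states, the spectral gap gives
$$\lambda\operatorname{Var}_\pi F\le\tfrac12\,\mathbb E|F_u-F_v|^2=\mathbb E|F_u|^2-\mathbb E\langle F_u,F_v\rangle. \tag{15}$$

Set $\theta:=1/1600$, $\beta_0:=\theta\lambda/(4\bar r)$, and $w_{uv}:=\max\{0,1-4\beta_0\tau_{uv}\}$. The matrix $(a_{uv}w_{uv})$ is nonnegative and self-adjoint on $L_2(\pi)$. Its top eigenvalue $\rho$ has an eigenvector $\chi\ge0$ with $\mathbb E\chi_u^2=1$. Testing against the constant function gives $\rho\ge\mathbb Ew_{uv}\ge1-\theta\lambda$.

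Let $\mu$ place mass $\pi_u\chi_u^2$ at $x_u$. Let $Q$ be a subset of its support of least diameter $R$ among those of mass at least $1/4$. We claim that
$$R<30000\,\ell/\beta_0. \tag{16}$$

Suppose not. For any $o\in Q$, the scale $(o,R)$ is tight and has $\beta\le\beta_0$. Let $f$ be the stable map of Lemma 8, and write $f_u:=f(x_u)$. Using (S1) in both directions when $w_{uv}>0$, and (S3) otherwise, we get
$$\langle f_u,f_v\rangle\ge w_{uv}\,\frac{|f_u|^2+|f_v|^2}2 .$$
Let $M:=\int|f|^2d\mu>0$. Multiplying by $\chi_u\chi_v$ and averaging gives $\mathbb E\langle\chi_uf_u,\chi_vf_v\rangle\ge\rho M$. By Eq. (15), $\operatorname{Var}_\pi(\chi f)\le\theta M$. The same argument with $f\equiv1$ gives $\operatorname{Var}_\pi\chi\le\theta$. Since $0\le\mathbb E\chi_u\le1$, it follows that $\mathbb E(\chi_u-1)^2\le2\theta$.

Put $e:=\mathbb E[\chi_uf_u]$, so that $|e|^2\le M$. Then
$$\Delta:=\int|f-e|^2d\mu=\mathbb E|\chi_uf_u-\chi_ue|^2\le2\theta M+2|e|^2\cdot2\theta\le6\theta M.$$
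On the other hand, the mean of $|f-e|^2$ on $P''$ is at most $2\Delta$. So $\sigma^2\le2\Delta$, and (S2) gives $|e|^2\le4\Delta+64\sigma^2\le132\Delta$. Hence,
$$M\le2\Delta+2|e|^2\le266\Delta\le1596\,\theta M<M.$$
This contradiction proves Eq. (16).

By the triangle inequality in $L_2(\pi)$, the states with $x_u\in Q$ have $\pi$-mass at least $(1/2-\sqrt{2\theta})^2\ge1/5$. The function $F_u:=\sqrt{\tau(x_u,Q)}$ vanishes on these states, so $\mathbb EF_u^2\le5\operatorname{Var}_\pi F$ by Cauchy–Schwarz. It also satisfies $|F_u-F_v|^2\le\tau_{uv}$. By Eqs. (15) and (16),
$$\sum_{u,v}\pi_u\pi_v\tau_{uv}\le R+2\,\mathbb EF_u^2\le R+\frac{5\bar r}\lambda=O\Big(\frac{\ell\,\bar r}\lambda\Big).$$
This proves part (a).

Part (b) follows by the duality argument of Naor [17]. Let $n=|P|$. Maximize $n^{-2}\sum|\psi(p)-\psi(q)|^2$ subject to $|\psi(p)-\psi(q)|^2\le d_\Omega^H(p,q)$ for all $p\ne q$. This semidefinite program is strictly feasible. Its value therefore equals $\sum\omega_{pq}d_\Omega^H(p,q)$ for some symmetric weights $\omega_{pq}\ge0$ satisfying
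$$\sum\omega_{pq}(F_p-F_q)^2\ge n^{-2}\sum(F_p-F_q)^2\qquad\text{for all }F:P\to\mathbb R.$$
For small $t>0$, the symmetric chain with off-diagonal entries $tn\,\omega_{pq}$ has spectral gap at least $t$. By part (a), the value of the program is at least $n^{-2}\sum d_\Omega^H(p,q)/(c_0\ell)$. Rescaling $\psi$ proves (b).

For optimality, take a bounded-degree expander on $n$ vertices. Map each vertex $u$ to the point of the $(n-1)$-simplex proportional to $(e^{\operatorname{dist}(u,v)})_v$. In the simplex, $d_\Omega^F(p,q)=\max_i\ln(p_i/q_i)$, so this map is an isometry into the Hilbert metric. Edges have length 1, while the average distance is of order $\log n$. Thus, (a) is optimal, and by Eq. (15), so is (b). This completes the proof of Theorem 2. ∎

Applying part (a) to an arbitrary embedding of an expander gives the following.

**Corollary 10.** *If an $n$-vertex regular graph with bounded degree and constant spectral gap embeds with distortion $D$ in a $d$-dimensional Hilbert geometry, then $d+1\ge n^{c/D}$, where $c>0$ depends only on the degree and the gap.*

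For norms, this is due to Naor [18]. Matoušek [15] had earlier shown that some metrics require this many dimensions, and that $O(Dn^{O(1/D)}\log n)$ dimensions of $\ell_\infty$ always suffice. Since $\ell_\infty^t$ embeds in the $t$-simplex with distortion 2, no convex body improves on the simplex for embedding expanders with constant distortion, apart from the constant in the exponent.

### 4.2 Classification by Approximate Neighbors

Given a labeled training set with any number of classes, build the structure of Theorem 1 and give each query the label of the point returned. Let $c=O(\varepsilon^{-2}\log(d+1))$ be its approximation factor. Suppose that the query is more than $c$ times farther from every other class than from its nearest class. Then every $c$-approximate nearest neighbor has the same label. So the classifier agrees with the exact nearest neighbor rule with probability at least $2/3$, which can be amplified by repetition.

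### 4.3 The Funk Distance

The maximum-margin algorithm of [3] also applies to the Funk distance. For nearest neighbors, the two distances behave differently. The reduction below is in the spirit of those known for asymmetric divergences [2].

Let $c:=2^d$ and $\zeta:=1/(4cd)$. Map vectors $a,b\in\{0,1\}^d$ to points $p,q$ of the $d$-simplex by setting $p_i:=2^{a_i-1}\zeta$ and $q_i:=2^{-b_i}\zeta$ for $1\le i\le d$. The coordinates $p_0$ and $q_0$ make each sum equal to 1. These points are admissible with $B=O(d)$.

For $i\ge1$, we have $p_i/q_i=2^{a_i+b_i-1}$. If $a$ and $b$ are not orthogonal, then $d_\Omega^F(p,q)\ge\ln2$. If they are orthogonal, then $d_\Omega^F(p,q)\le-\ln(1-d\zeta)\le1/(2c)$. Hence, $n$ approximate queries, each repeated $O(\log n)$ times on independent structures, decide whether two sets of $n$ vectors contain an orthogonal pair. Under the randomized Strong Exponential Time Hypothesis (SETH), this problem requires time $n^{2-o(1)}$ when $d=\lceil\log^2n\rceil$ [22]. Either set can serve as the queries, so we obtain:

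**Proposition 11.** *Assume randomized SETH, and fix $\varepsilon<1$. No data structure with the time bounds of Theorem 1 achieves approximation $2^d$ for the Funk or reverse Funk distance, even when $\Omega$ is a simplex.*
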